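# A Dichotomy for Tradeoff Resolution in Boolean Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Wellman's complexity theorem states that resolving a qualitative tradeoff in a Bayesian network is NP-hard. We determine the complexity of this task for every fixed finite library of Boolean conditional probability tables and priors, with a root as the decision node. The task takes polynomial time if the library can never produce a negative influence, if all its tables are additive, or if all its tables are noisy parities. For every other library it is PP-complete, with no evidence and no numbers in the input, however weak the influences in the tables may be. When all arcs carry decisive signs, the criterion for hardness is itself qualitative: the library contains one negative influence and one nonzero additive synergy. The proof shows that a hard library can simulate arbitrary dependences at a small fixed amplitude and with exponential accuracy.

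## 1 Introduction

A decision often depends only on the direction in which one variable moves another. Qualitative probabilistic networks (Wellman 1990) record such directions as signs on arcs, and the signs can be propagated quickly (Druzdzel & Henrion 1993). Propagation fails when a positive path competes with a negative one. Liu and Wellman (1998) proposed to settle these tradeoffs with as little numeric computation as possible, and showed that the task is NP-hard in the worst case.

A worst case over all networks says little about a particular way of building models. Models are commonly assembled from a few kinds of local relationship, and these are usually noisy. The familiar reductions choose their own tables, typically logical gates together with a parameter tuned to the instance. With that freedom, NP-hardness is easily raised to PP-hardness, by applying Liu and Wellman's construction to threshold inference, which is PP-complete (Darwiche 2009). Such reductions do not carry over to a prescribed set of tables. There may be no parameter to tune, and sufficiently noisy gates cannot compute reliably (Evans & Schulman 1999). One could therefore hope that some useful sets of tables admit real tradeoffs whose signs are easier to find than their magnitudes.

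We show that no finite set of Boolean tables has this property. Once a negative influence is possible, either the influence can be computed exactly by one of two elementary algorithms, or finding its sign is PP-complete. Earlier hardness results, which we compare in Section 7, concern unrestricted networks or particular logical gates. Our theorem classifies all finite sets of tables.

The next section defines the problem and states the classification, and the third gives the upper bounds. We then show how one set of tables can simulate others, and use the simulation to prove hardness. We close with two examples that mark the limits of the classification and a discussion of related work.

## 2 Qualitative influences and table libraries

### 2.1 Qualitative influences

Variables take the values $0<1$ unless we say otherwise. For distinct nodes $D$ and $T$ with $0<\Pr(D=1)<1$, put

$$\Delta=\Pr(T=1\mid D=1)-\Pr(T=1\mid D=0)=\frac{\operatorname{Cov}(D,T)}{\operatorname{Var}(D)}.$$

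For Boolean variables, first-order stochastic dominance is a single comparison. The overall influence is positive, written $S^+(D,T)$, iff $\Delta\ge0$, and negative, written $S^-(D,T)$, iff $\Delta\le0$.

A *table* of arity $k\ge0$ is a function $f:\{0,1\}^k\to[0,1]$, giving the probability that a node equals 1 for each state of its parents. A table of arity zero is a *prior*. We identify $f$ with its multilinear polynomial. Thus $f(t_1,\dots,t_k)$ is the probability of a 1 when the parents are independent with means $t_i$. A table is *signed* if, in each argument, it is nondecreasing or nonincreasing. These are the tables whose arcs need no "?".

### 2.2 Libraries

**Definition 1** *A library $\Gamma$ is a finite set of rational tables that includes a prior $\pi$ with $0<\pi<1$. A $\Gamma$-network is a Bayesian network in which every node has an ordered list of distinct parents and a table from $\Gamma$. An instance of $\mathrm{TR}(\Gamma)$ consists of a $\Gamma$-network, a root $D$ with prior in $(0,1)$, and another node $T$. The question is whether $S^+(D,T)$ holds.*

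Without a prior such as $\pi$ there would be no instances. We assume nothing else about the library. In particular, it need not contain deterministic priors or a table that copies its parent.

**Definition 2** *A table is additive if its polynomial has degree at most one. It is a parity table if it has the form*

$$\tfrac12+c\prod_{i\in U}\left(x_i-\tfrac12\right)$$

*for some number $c$ and some set $U$ of arguments, possibly empty. A library is additive, or parity, if all its tables are. It is nonnegative if $\Delta\ge0$ in all its instances. A library with none of these three properties is hard.*

Priors are both additive and parity tables. In Wellman's (1990) terms, a table is additive iff every pair of parents has zero additive synergy.

### 2.3 Complexity of tradeoff resolution over a library

Recall that PP is the class of problems decided by the majority of the paths of a nondeterministic polynomial-time machine (Gill 1977). It contains NP and coNP.

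**Theorem 1** *Let $\Gamma$ be any library. If $\Gamma$ is nonnegative, additive, or parity, then $\mathrm{TR}(\Gamma)$ is in P. Otherwise $\mathrm{TR}(\Gamma)$ is PP-complete under polynomial-time many-one reductions, and it remains PP-hard under the promise that $\Delta\ne0$.*

In the additive and parity cases we compute $\Delta$ exactly. In the hard case an oracle for the sign suffices to compute $\Delta$, since a PP oracle can evaluate #P functions by binary search. So for every library that admits $\Delta<0$, finding the sign and finding the value are equivalent under polynomial-time Turing reductions.

In two common settings, the classification can be read directly from the tables.

**Corollary 2** *(a) Suppose that all tables of $\Gamma$ are signed. If they are all nondecreasing or all additive, then $\mathrm{TR}(\Gamma)$ is in P. Otherwise it is PP-complete.*

*(b) Suppose that $\Gamma$ contains the priors 0 and 1. If its tables are all nondecreasing, all additive, or all parity tables, then $\mathrm{TR}(\Gamma)$ is in P. Otherwise it is PP-complete.*

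*Both statements remain true if $D$ need not be a root.*

For example, fix any rational $0<\varepsilon\le1/4$. Tradeoff resolution is PP-complete when every root is a fair coin and every other node has the same table,

$$f(x,y)=\tfrac12+\varepsilon(2x-2y+xy).$$

Deleting the term $xy$ puts the problem in P.

## 3 Upper bounds

### 3.1 Membership in PP

Let $Q$ be the product, over all nodes, of the denominators in their tables. The probability of any complete assignment, multiplied by $Q$, is a nonnegative integer computable in polynomial time. Hence

$$Q^2\operatorname{Cov}(D,T)=Q\cdot Q\Pr(D=1,T=1)-Q\Pr(D=1)\cdot Q\Pr(T=1)$$

is a difference of two #P functions. Testing such a difference for nonnegativity is in PP (Fenner, Fortnow, & Kurtz 1994). This argument applies whether or not $D$ is a root.

### 3.2 Tractable libraries

For a nonnegative library the answer is always yes. In the other two cases we compute the covariance of any two nodes.

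For an additive library we use path analysis (Wright 1934). List the nodes $X_1,\dots,X_n$ in an ancestral ordering. If $X_j$ has the table $a_0+\sum_{l<j}a_lx_l$, then for $i<j$,

$$E[X_j]=a_0+\sum_{l<j}a_lE[X_l],\qquad E[X_iX_j]=a_0E[X_i]+\sum_{l<j}a_lE[X_iX_l].$$

Together with $X_i^2=X_i$, these equations give all first and second moments. Each moment has a denominator dividing $Q$, so the computation takes polynomial time.

A node with a parity table is the sum modulo 2 of some of its parents and an independent biased bit. One pass through the network expresses every node as the sum modulo 2 of a set of these bits. The expectations of $(-1)^D$, $(-1)^T$, and $(-1)^{D+T}$ are then products of known numbers, and they determine the covariance.

## 4 Simulating tables

### 4.1 Gadgets and wires

A *gadget* over a set of tables $\Gamma$ is a network with $k\ge0$ *inputs*, which have neither parents nor tables, and an *output*, which is not an input. All nodes other than the inputs have tables in $\Gamma$. The gadget *realizes* the table giving the probability of output 1 for each input assignment. Inputs may be unused. We write $\langle\Gamma\rangle$ for the set of realized tables, and $K$ for the set of realized priors.

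If $g,h_1,\dots,h_r\in\langle\Gamma\rangle$ have suitable arities, then

$$x\mapsto g(h_1(x),\dots,h_r(x)),\qquad x\in\{0,1\}^k,$$

is in $\langle\Gamma\rangle$. To realize it, take gadgets for the $h_i$ that share only their inputs. Their outputs are distinct nodes, independent given $x$, and we use them as the inputs of $g$. Some of the $h_i$ may also be input variables, provided no variable is used twice in this way. If the $h_i$ depend on disjoint sets of variables, the displayed expression is already the multilinear polynomial of the new table.

A table of arity one is an affine map of $[0,1]$ into itself. We call a nonconstant realized table of arity one a *wire*. Wires are closed under composition and map $K$ into $K$. A hard library has an instance with $\Delta<0$. Turning $D$ into an input gives a wire $\nu$ with slope $\sigma<0$.

For the rest of Section 4, **we assume that $\Gamma$ is hard and that $|K|\ge2$.** Section 5.2 treats $|K|=1$. We repeatedly use the fact that a nonzero polynomial of degree less than $n$ in each variable cannot vanish on a grid with $n$ values in each coordinate.

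**Lemma 3** *(a) $\langle\Gamma\rangle$ contains a table $m(x,y)=\gamma+\rho(x-\alpha)(y-\beta)$ with $\rho\ne0$.*

*(b) There are wires $w_0$ and $w_1=w_0+\tau$, with $\tau>0$ and common slope $\lambda\in(0,1)$.*

*Proof.* (a) A nonadditive table has a mixed second derivative that is a nonzero multilinear polynomial in the remaining arguments. Fix these arguments at values in $K$ where it is nonzero. Every bilinear polynomial with a nonzero $xy$ term has the stated form.

(b) Since $\nu$ is decreasing, it has a unique fixed point $p$, and $0<p<1$. We claim that some wire does not fix $p$.

First we show that $|K|\ge3$. If $|K|=2$, then every wire permutes $K$, has slope $\pm1$, and is therefore $t$ or $1-t$. In particular $\nu(t)=1-t$, and $K=\{\pi,1-\pi\}\subset(0,1)$. Choose $c\in K$ with $c\ne\beta$. Then $m(x,c)$ is a wire, so

$$(1-c)\,m(x,0)+c\,m(x,1)\in\{0,1\}\quad\text{for }x\in\{0,1\}.$$

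This forces $m(x,0)=m(x,1)$ for both values of $x$, contrary to $\rho\ne0$.

Now suppose that every wire fixes $p$. For $f\in\langle\Gamma\rangle$ of arity $k$ and any argument $x_i$, write

$$f-p=A+(x_i-p)B,$$

with $A$ and $B$ multilinear in the other arguments. At each point of $K^{k-1}$, either $B=0$, or the restriction of $f$ is a wire and so $A=0$. Since $|K|\ge3$, the product $AB$ is the zero polynomial, and so one of its factors is. Thus, when $f-p$ is expanded in the variables $x_i-p$, each variable occurs in all monomials or in none. It follows that

$$f=p+c\prod_{i\in U}(x_i-p)$$

for some $c$ and $U$. The library is not parity, so $p\ne1/2$. In particular $m=p+\rho(x-p)(y-p)$, and for Boolean $x$,

$$m(\nu(x),\nu(x))=p+\rho\sigma^2(x-p)^2=p+\rho\sigma^2\bigl[(1-2p)(x-p)+p(1-p)\bigr].$$

The right side is a wire that does not fix $p$. This contradiction proves the claim.

Let $u$ be a wire with $u(p)\ne p$. The wires $u\circ\nu$ and $\nu\circ u$ have the same slope, and they differ at $p$ because $\nu$ does not fix $u(p)$. Composing both with $\nu$ if necessary makes the slope positive. It is less than 1, since the identity is the only unary table of slope 1. ∎

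Define $\Phi_2=m$ and $\Phi_N=m(\Phi_{N-1}(x_1,\dots,x_{N-1}),x_N)$. These tables are in $\langle\Gamma\rangle$. The coefficient of $x_1\cdots x_N$ in $\Phi_N$ is $\rho^{N-1}$, so the product of its first partial derivatives is a nonzero polynomial. Consequently:

$$\text{for every infinite }Y\subseteq\mathbb R,\text{ some }c\in Y^N\text{ has }\partial_i\Phi_N(c)\ne0\text{ for all }i.\tag{1}$$

### 4.2 Approximating priors

When $\lambda$ is small, long chains of $w_0$ and $w_1$ approximate only a Cantor set of priors. We fill its gaps by combining a fixed number of chains whose effects have comparable sizes.

**Lemma 4** *There is a closed interval $J\subseteq[0,1]$, of positive length and with rational endpoints, with the following property. Given a rational $y\in J$ and an integer $n\ge1$, we can construct an input-free gadget over $\Gamma$ whose output probability is within $2^{-n}$ of $y$. The construction takes time polynomial in $n$ and the length of $y$.*

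*Proof.* Let $a$ be the fixed point of $w_0$, so that

$$w_e(t)=a+\lambda(t-a)+e\tau,\qquad e\in\{0,1\}.$$

Both $a$ and the fixed point $a+\tau/(1-\lambda)$ of $w_1$ are rational and lie in $[0,1]$.

Fix an integer $N\ge4/\lambda^2$. The iterates $w_1^j(a)$, $j\ge1$, are distinct. By (1), there are $j_1,\dots,j_N\ge1$ such that the realized table

$$\Psi(x)=\Phi_N\bigl(w_1^{j_1}(x_1),\dots,w_1^{j_N}(x_N)\bigr)$$

has $\kappa_i=|\partial_i\Psi(a,\dots,a)|>0$ for every $i$. For a small rational $\eta>0$, choose integers $n_i\ge0$ with

$$\lambda\eta<\kappa_i\tau\lambda^{n_i}\le\eta.$$

As $\eta\to0$, all $n_i\to\infty$. Fix $\eta$ so small that, throughout the box $\prod_i[a,\ a+\tau\lambda^{n_i}/(1-\lambda)]$, each $\partial_i\Psi$ keeps its sign and has absolute value between $\kappa_i/2$ and $2\kappa_i$.

Consider arrays of bits $b=(b_{ij})$, where $1\le i\le N$ and $j\ge0$. We call $j$ the *level* of the bit. Put $e_{ij}=b_{ij}$ if $\partial_i\Psi$ is positive on the box, and $e_{ij}=1-b_{ij}$ otherwise. Define

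$$t_i(b)=a+\tau\lambda^{n_i}\sum_{j\ge0}e_{ij}\lambda^j,\qquad V(b)=\Psi(t_1(b),\dots,t_N(b)).$$

Whatever the other bits are, raising one bit of level $j$ from 0 to 1 increases $V$ by at least $\eta\lambda^{j+1}/2$ and at most $2\eta\lambda^j$. Raising all $N$ bits of that level therefore increases $V$ by at least $2\eta\lambda^{j-1}$.

Let $J=[V(0),\ V(0)+2\eta/\lambda]$, and let $y\in J$. Start from $b=0$ and process the levels $j=0,1,\dots,L-1$ in order. At each level, raise the bits one at a time, stopping before any step that would make $V$ exceed $y$. We claim that before level $j$,

$$0\le y-V(b)\le2\eta\lambda^{j-1}.$$

This holds for $j=0$ by the choice of $J$. If we stop early at level $j$, the remaining difference is less than $2\eta\lambda^j$. If we raise all its bits, the difference is zero. In both cases the claim holds for $j+1$. Each $t_i(b)$ encountered is a finite sum plus a geometric tail, so all comparisons involve rationals of polynomial length.

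Finally, feed input $i$ of $\Psi$ from a separate root with prior $\pi$, through the wire

$$w_0^{n_i}\circ w_{e_{i0}}\circ\cdots\circ w_{e_{i,L-1}}.$$

This wire has slope at most $\lambda^L$. It sends the point $a+\tau\sum_{j\ge0}e_{i,L+j}\lambda^j$ of $[0,1]$ to $t_i(b)$, and hence sends $\pi$ to within $\lambda^L$ of $t_i(b)$. The partial derivatives of a table are bounded by 1 in absolute value on the unit cube. The output probability is therefore within $2\eta\lambda^{L-1}+N\lambda^L$ of $y$, and $L=O(n)$ suffices. Every point of $J$ is a limit of probabilities, so $J\subseteq[0,1]$. ∎

### 4.3 Realizing nearly constant tables

Let $\Gamma_J$ be $\Gamma$ together with all real priors in $J$. We work exactly over $\Gamma_J$ for now, and remove the extra priors later by Lemma 4.

**Lemma 5** *There is a nonempty open interval $I$ such that, for each $q\in I$, every affine map sufficiently close to the constant map $q$ belongs to $\langle\Gamma_J\rangle$.*

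*Proof.* Fixing the second argument of $m$ in $J$ gives the wires $u_r(t)=\gamma+r(t-\alpha)$, for all $r$ in some open interval not containing zero. Choose $w\in\{w_0,w_1\}$ with $w(\gamma)\ne\alpha$. Then

$$(u_r\circ w\circ u_{r'})(t)=\gamma+r\,(w(\gamma)-\alpha)+\lambda rr'(t-\alpha).$$

Here $r$ controls the value at $\alpha$, and $r'$ then controls the slope. These wires therefore fill a nonempty open set in the plane of affine maps. After composing with $\nu$ if necessary, we have an open set of increasing wires, whose slopes must be less than 1.

Take the fixed point and the slope as coordinates on this set. We obtain an open interval $I$ and numbers $0<r_1<r_2<1$ such that $t\mapsto c+s(t-c)$ is realized for all $c\in I$ and $s\in(r_1,r_2)$. Composing $n$ maps with the same $c$ gives all slopes in $(r_1^n,r_2^n)$. Consecutive intervals of this form overlap for large $n$, so we obtain all slopes in some interval $(0,s_0)$.

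Now let $u$ be an affine map close to the constant $q\in I$. If its slope is positive, the slope is less than $s_0$ and the fixed point lies in $I$, so $u$ is realized. If its slope is negative, the same argument realizes $u\circ\nu^{-1}$, and composing with $\nu$ gives $u$. A constant $c$ close to $q$ is obtained by feeding the prior $\pi$ into $t\mapsto c+s(t-\pi)$, for a small $s>0$. ∎

**Proposition 6** *For every $q\in I$, every $k\ge1$, and every function $F:\{0,1\}^k\to\mathbb R$, the table $q+sF$ belongs to $\langle\Gamma_J\rangle$ for all sufficiently small $|s|$.*

*Proof.* Let $\mathcal C$ be the set of functions $F$ on $\{0,1\}^k$ such that $aF+b\in\langle\Gamma_J\rangle$ for some reals $a\ne0$ and $b$. Following such a gadget by $t\mapsto c+s(t-b)/a$, we see from Lemma 5 that

$$F\in\mathcal C,\ c\in I\quad\Longrightarrow\quad c+sF\in\langle\Gamma_J\rangle\text{ for all sufficiently small }|s|.\tag{2}$$

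It remains to show that $\mathcal C$ contains every function.

The set $\mathcal C$ contains the constant 1 and, because of $\nu$, each coordinate $x_i$. Choose $c\in I\setminus\{\alpha,\beta\}$. For $F,G\in\mathcal C$ and small $s\ne0$, (2) allows us to realize

$$m\bigl(c+s(c-\alpha)F,\ c+s(c-\beta)G\bigr)=\gamma+\rho(c-\alpha)(c-\beta)(1+sF)(1+sG).$$

Thus $(1+sF)(1+sG)\in\mathcal C$, and $FG$ lies in the linear span of $\mathcal C$. The span is therefore an algebra containing 1 and the coordinates, so it is the whole space of functions on $\{0,1\}^k$.

Choose a basis $F_1,\dots,F_r$ of this space from $\mathcal C$, where $r=2^k$. By (1), choose $(c_1,\dots,c_r)\in I^r$ at which no first partial derivative of $\Phi_r$ vanishes. For $(s_1,\dots,s_r)$ near zero, the table

$$H(s_1,\dots,s_r)=\Phi_r(c_1+s_1F_1,\dots,c_r+s_rF_r)$$

is realized, by (2). Regard $H$ as a polynomial map from $\mathbb R^r$ to the space of functions. Its value at zero is a constant function, and its partial derivatives there are nonzero multiples of $F_1,\dots,F_r$. By the inverse function theorem, the realized tables include a neighborhood of $H(0)$. For any $F$, this neighborhood contains $H(0)+\varepsilon F$ for some $\varepsilon\ne0$. Hence $F\in\mathcal C$. ∎

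## 5 Counting via tradeoff resolution

### 5.1 Encoding a circuit

For a Boolean circuit with at least one input, let $Z$ be the number of accepted assignments minus the number of rejected assignments. Deciding whether $Z>0$ is PP-complete (Gill 1977).

We may assume that $Z\ne0$. To see this, note that $Z$ is even, and add an unused input to double it. Then add an input that switches between this circuit and $x_1\wedge(x_2\vee\dots\vee x_n)$ on the same inputs. The latter has difference $-2$. The new difference $2Z-2$ is nonzero, and it is positive iff $Z>0$. We may also assume that the gates are NOT gates and AND gates with two distinct arguments.

**Lemma 7** *Let $\Gamma$ be hard with $|K|\ge2$, and fix a rational $q\in I$. From a circuit we can construct, in polynomial time, a number $\theta>0$ and a one-input gadget over $\Gamma$ whose table $g$ satisfies*

$$|g(x)-q-x\theta Z|\le\theta/4\qquad\text{for }x\in\{0,1\}.$$

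*Proof.* Create the gadget input $x$, and a root $R_v$ with prior $\pi$ for every input or gate $v$ of the circuit. Form a list $\varphi_1,\dots,\varphi_M$ of factors of five kinds:

1. For each $v$, the weight $1/\pi$ if $R_v=1$ and $1/(1-\pi)$ if $R_v=0$.
2. For each AND gate, the indicator that its three roots are consistent with the gate.
3. For each NOT gate, the indicator that its two roots are consistent with the gate.
4. The factor $2R_{\mathrm{out}}-1$, for the output of the circuit.
5. The factor $x$.

The weights turn an expectation over the roots into a sum over their assignments. The indicators keep exactly one assignment for each assignment to the circuit's inputs. Therefore

$$E\Bigl[\prod_j\varphi_j\Bigr]=xZ.$$

By Proposition 6, there is a fixed rational $\delta\in(0,1)$ such that $\langle\Gamma_J\rangle$ contains the five tables $q+\delta\varphi$, one for each kind of factor, and also

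$$P(y,z)=q+\delta(y-q)(z-q).$$

For each $j$, add a node $Y_j$ with table $q+\delta\varphi_j$. Put $W_1=Y_1$. For $j\ge2$, add a node $W_j$ with table $P$ and parents $W_{j-1}$ and $Y_j$. These parents are independent given $x$ and the roots $R$, so induction gives

$$\Pr(W_M=1\mid x,R)=q+\delta^{2M-1}\prod_j\varphi_j.$$

With $\theta=\delta^{2M-1}$ and output $W_M$, this network realizes $q+x\theta Z$ exactly.

We now convert it into a gadget over $\Gamma$. Fix a gadget over $\Gamma_J$ for each of the six tables. In each gadget, regard the priors taken from $J$ as unknowns. The requirements that they lie in $J$ and produce the desired table form a solvable system of polynomial equations and inequalities with rational coefficients. Such a system has a real algebraic solution (Tarski 1951), and we fix one. These finitely many algebraic numbers depend only on $\Gamma$ and $q$. By bisection, each can be approximated to $n$ bits by a rational in $J$, in time polynomial in $n$.

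Substitute the six gadgets for the $2M-1$ nodes that use them. This introduces at most $cM$ roots with priors from $J$, for a constant $c\ge1$. By Lemma 4, replace each such root by a separate input-free gadget over $\Gamma$, changing its prior by at most $\theta/(4cM)$. This needs only $O(M)$ bits of accuracy. Changing one prior by $\varepsilon$ changes the probability of any event by at most $\varepsilon$, so the total error is at most $\theta/4$. ∎

Make the input of this gadget a root $D$ with prior $\pi$, and let $T$ be its output. Then $|\Delta-\theta Z|\le\theta/2$. Since $Z$ is a nonzero integer, $\Delta$ is nonzero and has the sign of $Z$. This proves the hardness in Theorem 1 when $|K|\ge2$.

### 5.2 Libraries with a single marginal

Suppose that $\Gamma$ is hard and $K=\{\pi\}$, so that all nodes of all $\Gamma$-networks have the same marginal distribution. Fair coins with negation and three-input majority gates are an example. We will use the decision node to supply a second prior.

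We first determine the form of the realized tables. Every wire fixes $\pi$, so $\nu(t)=\pi+\sigma(t-\pi)$. Expand any $f\in\langle\Gamma\rangle$ as

$$f=\sum_U c_U\prod_{i\in U}(x_i-\pi).$$

For a given set $U$, feed the arguments in $U$ from one root $R$ with prior $\pi$, through separate copies of $\nu$. Feed the other arguments from independent roots with prior $\pi$. The output probability belongs to $K$, and hence

$$\sum_{U'\subseteq U}c_{U'}\sigma^{|U'|}\mu_{|U'|}=\pi,\qquad\text{where }\mu_j=E[(R-\pi)^j].$$

It follows that $c_\emptyset=\pi$ and, by induction on $|U|$, that $c_U\mu_{|U|}=0$ for every nonempty $U$. For $j\ge2$,

$$\mu_j=\pi(1-\pi)\bigl[(1-\pi)^{j-1}-(-\pi)^{j-1}\bigr].$$

If $\pi\ne1/2$, all these moments are nonzero and $\Gamma$ is additive. Thus $\pi=1/2$. Since $\mu_2\ne0$, we also have $c_U=0$ whenever $|U|=2$.

Call $z=2t-1$ the *centered value* of a probability $t$. In centered values, every one-input gadget over $\Gamma$ realizes a map $z\mapsto\ell z$, and every two-input gadget realizes a map $(z,z')\mapsto az+bz'$.

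Let $\Gamma'$ be $\Gamma$ together with the prior $\nu(1)$, whose centered value is $\sigma\ne0$. This library is hard and realizes at least two priors, so Section 4 and Lemma 7 apply to it. Let $I$ be its interval from Lemma 5. Any gadget over $\Gamma'$ can be *lifted* to a gadget over $\Gamma$ with one more input, by replacing each root with prior $\nu(1)$ by a copy of $\nu$ fed from the new input. Setting that input to 1 recovers the original table. In particular, an input-free gadget with centered value $z$ lifts to a one-input gadget of slope $z$.

**Lemma 8** *There are a rational $q\in I$ and an increasing wire $v$ over $\Gamma'$ with $v(q)=1/2$.*

*Proof.* Let $\Lambda\subseteq[-1,1]$ be the set of slopes of one-input gadgets over $\Gamma$. It is closed under multiplication and contains $\sigma<0$. By Lemma 4 and lifting, its closure contains an interval. Taking squares and then powers, as in the proof of Lemma 5, shows that the closure contains some $(0,s_0)$. Multiplication by $\sigma$ shows that it contains a neighborhood of zero. Hence the ratios $\ell'/\ell$, with $\ell,\ell'\in\Lambda$ and $\ell\ne0$, are dense in $\mathbb R$.

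One of the two wires that Lemma 3 provides for $\Gamma'$ does not fix $1/2$. In centered values it is $az+b$ with $a,b\ne0$, and so its lift is $az+bz'$. Feed the first input of the lift through a gadget over $\Gamma$ of slope $\ell\ne0$. Feed the second from a root with prior $\nu(1)$, through a gadget over $\Gamma$ of slope $\ell'$. We obtain the following wire over $\Gamma'$:

$$z\mapsto a\ell z+b\sigma\ell'.$$

Its zero is the rational number $-b\sigma\ell'/(a\ell)$. By density, we can choose this zero to be the centered value of some $q\in I$. If the wire is decreasing, follow it by $\nu$, which fixes $1/2$. ∎

Apply Lemma 7 to $\Gamma'$ and this $q$. Feed the resulting gadget from a fair coin and follow it by $v$. We have $|g(1/2)-q-\theta Z/2|\le\theta/4$, so the centered value of $v(g(1/2))$ is nonzero and has the sign of $Z$. Lift this input-free gadget to $\Gamma$, make the new input a root $D$ with prior $1/2$, and let $T$ be the output. Then $\Delta$ equals that centered value. This completes the proof of Theorem 1. ∎

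### 5.3 Reading the criterion from the tables

We now prove Corollary 2. Suppose first that all tables are nondecreasing. Give each node $X$ an independent uniform variable $\xi_X\in[0,1]$, and set $X=1$ iff $\xi_X>1-f(\text{parents of }X)$, where $f$ is its table. Every node is then a nondecreasing function of the $\xi$'s. Bounded nondecreasing functions of independent variables have nonnegative covariance (Esary, Proschan, & Walkup 1967). Hence $\Delta\ge0$, whether or not $D$ is a root.

Conversely, suppose that some table fails to be nondecreasing in $x_i$. In case (a) it is nonincreasing in $x_i$, strictly so in some context. Feeding its other arguments from independent roots with prior $\pi$ gives a decreasing wire. In case (b) we obtain a decreasing wire by fixing the other arguments with the priors 0 and 1. In both cases, then, $\Gamma$ is nonnegative iff all its tables are nondecreasing.

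A signed parity table depends on at most one argument and is therefore additive. Both parts now follow from Theorem 1. None of the upper bounds used here requires $D$ to be a root. ∎

## 6 Limits of the classification

### 6.1 Ambiguous arcs

In Theorem 1, nonnegativity cannot be replaced by monotonicity of the tables. Consider fair coins together with the table

$$f(0,0)=\tfrac12,\qquad f(0,1)=f(1,0)=\tfrac14,\qquad f(1,1)=1.$$

This table is not signed, additive, or parity. In centered values it is $(z_1+z_2+2z_1z_2)/4$.

To compute $E[z_T\mid z_D]$, start with the polynomial $z_T$ and eliminate the nodes other than $D$ in reverse ancestral order. At each step, replace one variable by its centered table and simplify using $z^2=1$. All coefficients remain nonnegative, as in the first inequality of Griffiths (1967). The library is therefore nonnegative.

Adding any rational prior below $1/4$ creates a decreasing wire, and makes the problem PP-complete. With ambiguous arcs, the choice of priors can thus decide the complexity.

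### 6.2 Larger state spaces

A single three-valued variable gives rise to a third complexity class. Take fair coins, AND, and OR, and add one table for a three-valued child of a Boolean parent. The child takes its middle value with probability $1/2$. Otherwise it takes its highest value if the parent is 0, and its lowest value if the parent is 1.

For a Boolean target, $S^+(D,T)$ always holds. For a three-valued target, it holds in the sense of stochastic dominance iff the target's parent, a monotone function of the roots, does not depend on $D$. The problem is therefore in coNP.

Given a CNF formula $\psi$, let $\psi'$ result from replacing each literal $\neg x_i$ by a new variable $y_i$. The monotone function

$$\bigl(D\wedge\psi'(x,y)\bigr)\vee\bigvee_i(x_i\wedge y_i)$$

depends on $D$ iff $\psi'$ has a satisfying assignment in which no $x_i\wedge y_i$ holds. This happens iff $\psi$ is satisfiable. Tradeoff resolution over these tables is thus coNP-complete.

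## 7 Discussion

We have replaced the NP-hardness theorem of Liu and Wellman (1998) by a classification of all finite Boolean libraries. In the worst case, no such library offers a middle ground where negative influences occur and their signs are easier to find than their values. The hard instances have exponentially small influences. Small influences are to be expected, since for a root $D$, forward sampling finds the sign with high probability from $O(\Delta^{-2})$ samples. The theorem is also consistent with savings on particular networks, such as those sought by incremental marginalization or by pivotal pruning (Renooij et al. 2000).

Several authors obtain hardness for broader questions. Van der Gaag, Bodlaender, and Feelders (2004) show that monotonicity with respect to a whole set of observable variables is $\mathrm{coNP}^{\mathrm{PP}}$-complete. De Campos and Cozman (2005) prove $\mathrm{NP}^{\mathrm{PP}}$-completeness for semi-qualitative networks, and Kwisthout and Tel (2006) prove NP-hardness for influences specified by intervals. These problems quantify over joint observations or unspecified parameters, and the reductions choose their own local models. We keep to one decision node in one fully specified network, and allow the tables to be prescribed.

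The closest work on prescribed tables is that of Cozman and Mauá (2018). They show that threshold inference is PP-complete for networks built from conjunctions alone or disjunctions alone, with priors, queries, and a threshold in the input. They leave other propositional languages for future work. Dyer, Goldberg, and Jerrum (2009) classify weighted Boolean constraint problems, but their boundary differs from ours. For example, $(x+y)/2$ is hard as a constraint weight and tractable as a table in a network without evidence.

Our proof draws on several earlier ideas. Proposition 6 is a stochastic counterpart of Post's (1941) criterion, by which Boolean gates with constants are complete unless they are all monotone or all affine modulo 2. Additive tables form a further obstruction. Finite sets of priors closed under Boolean functions, related to the small cases of $K$ above, were classified by Yashunskii (2018). The use of contracting gadgets to reach exponential accuracy follows Bezáková et al. (2018). Lemma 4 combines that idea with a nonlinear form of the principle that sums of enough Cantor sets contain an interval (Astels 2000). The table $P$ of Lemma 7 extends the familiar rule that biases multiply under exclusive-or.

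Two questions remain open. Outside the settings of Corollary 2, we do not know whether nonnegativity of a given library is decidable, although one instance with $\Delta<0$ certifies its failure. For larger state spaces, Section 6.2 shows that a classification must accommodate further complexity classes, and we do not know which ones occur.
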